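\documentclass[preprint]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newdefinition{definition}{Definition}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\Fit}{\operatorname{Fit}}
\newcommand{\ok}{\operatorname{ok}}
\newcommand{\ExList}{\operatorname{ExList}}

\begin{document}

\begin{frontmatter}

\title{On the necessity of deterministic Occam algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Board and Pitt (1992) proved that a PAC learnable class which is closed under exception lists has an Occam algorithm, and Keinath-Esmail (2023) gave a version whose complexity bound does not involve the confidence parameter $\delta$. Both constructions are randomised and can fail. We show, with no complexity assumption, that the randomness can be removed whenever examples are encoded by finite strings. The resulting Occam algorithm is deterministic, reads only the sample, and succeeds on every sample. On samples of $m$ examples of $n$ bits, labelled by concepts of size at most $s$, it has at most $2^{\mathrm{poly}(n,s)m^{\alpha}}$ possible outputs. If the learner uses $\mathrm{poly}(n,s)\epsilon^{-a}$ examples and coins, any $\alpha>a/(a+1)$ is attainable. Closure under majorities lowers the exponent further, down to $\alpha=0$. We also show that the corresponding statement for description length, or for exact real inputs, would derandomise all of $\mathbf{RP}$ in the respective machine model.
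\end{abstract}

\begin{keyword}
Occam algorithms \sep PAC learning \sep derandomisation \sep extractors
\end{keyword}

\end{frontmatter}

\section{Introduction}

Occam algorithms give a precise form to the idea that learning amounts to finding simple explanations. As defined by Blumer et al.\ \cite{behw87,behw89}, such an algorithm maps a sample, in polynomial time, to a hypothesis consistent with it. The hypotheses it produces from samples of size $m$ must have complexity at most $p(n,s)m^{\alpha}$, where $p$ is a polynomial, $n$ and $s$ measure the examples and the target, and $\alpha<1$. In \cite{behw89}, the complexity is the VC dimension of the set of all possible outputs. Blumer et al.\ proved that an Occam algorithm yields a polynomial PAC learner, and asked about the converse.

Several partial converses are known. Board and Pitt \cite{bp} treated classes closed under exception lists: they run the learner on random points of the sample, then list its mistakes as exceptions. Schapire \cite{schapire} obtained much stronger compression by allowing majority votes of hypotheses. Li, Tromp and Vit\'anyi \cite{ltv} proved converses in terms of Kolmogorov complexity, under closure under exceptions or under majority of three. With exceptions, and a deterministic learner whose sample size grows as $\epsilon^{-a}$, they obtain the exponent $a/(a+1)$. Keinath-Esmail \cite{ke} pointed out that Board and Pitt's algorithm departs from the original definition, because it is given $s$ and $\delta$ and its complexity bound depends on $\delta$. He modified their construction to remove these dependencies.

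A further departure remains. All of these constructions resample the data at random, even when the learner is deterministic, and their guarantees hold only with high probability. In \cite{ke}, for instance, the analysis needs the exception list to have at most $\epsilon m$ entries, which is true only on runs in which the learner succeeds. Haussler et al.\ \cite{hklw} showed that a PAC learner can obtain coins from its examples, but their method needs independent random examples. The input of an Occam algorithm is arbitrary.

In this paper, we prove the converse with a deterministic algorithm that never fails (Theorem \ref{thm:main}). The learner may be randomised, and no hardness assumption is used. We bound the logarithm of the number of possible outputs, and hence their VC dimension. Under closure under exception lists, the exponent comes arbitrarily close to the randomised exponent $a/(a+1)$. The same method gives deterministic converses under closure under majorities. Our theorem concerns examples encoded by finite strings, including Euclidean points of finite precision. It does not cover the exact real inputs allowed in \cite{bp,ke}, and the appendix shows that covering them would entail a general derandomisation result.

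The proof has two parts. The first builds on Goldreich and Wigderson \cite{gw}, who showed that if most short advice strings work for all inputs at once, then advice can be extracted from the input itself, on all but a few inputs. We observe that an Occam algorithm can afford these few inputs. It may answer each with any consistent hypothesis, since each adds only one element to its set of outputs. The second part is to find suitable advice. A union bound over all samples, in the manner of Adleman \cite{adleman}, gives advice longer than the sample, which is useless here. We instead choose the addresses of the learner's examples one digit at a time, so that each step of the analysis involves only a small part of the sample.

Section \ref{sec:notation} fixes the definitions and states the results we quote. Section \ref{sec:main} constructs the advice, removes it, and proves the main theorem. The appendix treats description length and exact real inputs.

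\subsection{A note on the algorithms involved}

Four algorithms appear in the proof, each built from the one before. The learner $L$ is randomised and is told $s$. The algorithm $\Fit$ is a deterministic simulation of $L$ on a weighted sample, and needs an advice string. The advised Occam algorithm $B$ turns the approximate hypotheses of $\Fit$ into consistent ones; this is where closure properties enter. The deterministic Occam algorithm $O$ needs neither $s$ nor advice.

\section{Notation and definitions}
\label{sec:notation}

\subsection{Terminology}

The domain is $X=\bigcup_{n\geq1}X_n$ with $X_n\subseteq\{0,1\}^n$. After re-indexing, this covers strings of bounded length over any finite alphabet. It also covers points of $\mathbb{R}^d$ with $b$-bit coordinates, for which $n=db$. Let $Z_n=X_n\times\{0,1\}$ be the set of labelled examples. We write $[q]=\{1,\dots,q\}$, and $\log$ has base two.

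A concept class $\mathcal{C}$ consists of families $C_n\subseteq2^{X_n}$ and a function $\mathbf{size}$ from concepts to positive integers. A hypothesis class $\mathcal{H}$ consists of families $H_n\subseteq2^{X_n}$ whose members are represented by binary strings. We adopt the usual conventions that, in deterministic polynomial time, one can recognise representations, evaluate them at a point, and write down some default hypothesis $h_0\in H_n$. Proper learning, the setting of \cite{ke}, is the case $\mathcal{H}=\mathcal{C}$. When we count hypotheses, we count their representations.

An \emph{$m$-sample} of $c\in C_n$ is a set of $m\geq1$ examples $(x,c(x))$; thus $m\leq2^n$. Let $\mathcal{S}_{n,s,m}$ be the collection of $m$-samples of concepts in $C_n$ of size at most $s$. For a distribution $P$ on $Z_n$, let $\err_P(h)$ be the probability that $h$ mislabels an example drawn from $P$. A hypothesis is \emph{consistent} with a sample if it mislabels none of its examples.

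\subsection{Vapnik-Chervonenkis dimension}

A family $G$ of sets \emph{shatters} a finite set if every subset of that set is cut out by a member of $G$. The \emph{VC dimension} of $G$ is the supremum of the sizes of shattered sets, and so is at most $\log|G|$. The following result is needed only in the appendix.

\begin{lem}[\cite{behw89}]
\label{lem:vc}
Let $G$ be a well-behaved class of VC dimension $d$, and let $0<\epsilon,\delta\leq1/2$. Given $O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ independent examples of a target in $G$, with probability at least $1-\delta$ every consistent member of $G$ has error at most $\epsilon$.
\end{lem}

\subsection{Learning algorithms}
\label{sec:learners}

\begin{definition}[Polynomial learnability]
The class $\mathcal{C}$ is \emph{polynomially learnable by $\mathcal{H}$} if some randomised algorithm $L$ behaves as follows. It receives $n,s,\epsilon,\delta$ and independent examples, from an arbitrary distribution, of a concept in $C_n$ of size at most $s$. It runs in time polynomial in $n,s,1/\epsilon,1/\delta$. With probability at least $1-\delta$, it outputs a member of $H_n$ with error at most $\epsilon$.

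We say that $L$ has \emph{degree} $a\geq1$ if, for $\delta=1/2$, it uses at most $\mathrm{poly}(n,s)\epsilon^{-a}$ examples and coin tosses.
\end{definition}

Every polynomial learner has some degree. The other standard functional and oracle models define the same learnable classes \cite{hklw}, so our results apply to them too.

We put a learner of rational degree $a$ in a normal form. For an integer $u\geq1$, run it with $\epsilon=1/(2u)$ and $\delta=1/2$. It then uses at most
\begin{equation}
\label{eq:t}
t=t(n,s,u)=p_L(n,s)\lceil u^a\rceil
\end{equation}
examples and at most $t$ coins, for a polynomial $p_L$ with nonnegative integer coefficients. We take $p_L(n,s)\geq2ns$, so that $t>n$ and $t\geq\max(2,s,u)$.

For $T\in Z_n^t$ and $r\in\{0,1\}^t$, write $L(T;r)$ for the output on examples $T$ and coins $r$. If the run exceeds its resource bounds or returns an invalid string, set $L(T;r)=h_0$. Then $L(T;r)$ is always defined, and is computable in time polynomial in $t$. The set $G_{n,s,u}$ of its values satisfies
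\begin{equation}
\label{eq:G}
\log|G_{n,s,u}|\leq(n+2)t.
\end{equation}

\subsection{Occam algorithms}

\begin{definition}[Deterministic Occam algorithm]
\label{def:occam}
A \emph{consistent-hypothesis finder} for $\mathcal{C}$ by $\mathcal{H}$ is a deterministic algorithm which, given only an $m$-sample of a concept in $C_n$, outputs a consistent member of $H_n$ in time polynomial in $n$ and $m$. Such an algorithm $O$ is a \emph{deterministic Occam algorithm with exponent} $\alpha\in[0,1)$ if, for some polynomial $p$ and all $n,s,m$,
\[
\bigl|\{O(S):S\in\mathcal{S}_{n,s,m}\}\bigr|\leq2^{p(n,s)m^{\alpha}}.
\]
\end{definition}

The set on the left is the effective hypothesis space of $O$, and its VC dimension is at most $p(n,s)m^\alpha$. If samples are given as sequences, $O$ can first delete repetitions. The number of distinct examples takes at most $2^n$ values, so this adds at most $n$ to $p$. Thus $O$ is an Occam algorithm in the sense of \cite{behw89}, and a $\delta$-independent Occam algorithm in the sense of \cite{ke}. In particular, its existence implies polynomial learnability \cite{behw89}.

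We also need an intermediate notion.

\begin{definition}[Advised Occam algorithm]
\label{def:advised}
Let $\lambda(n,s,m)\geq1$ be an integer computable in time polynomial in $n,s,m$. Let $B$ be a deterministic algorithm whose input consists of $n$, $s$, a string $w\in\{0,1\}^{\lambda(n,s,m)}$, and an $m$-sample $S$ of a concept in $C_n$ of any size. We call $B$ an \emph{advised Occam algorithm with exponent $\alpha$} if the following hold for some polynomial $p$ with nonnegative coefficients.
\begin{enumerate}
\item[(a)] $B$ runs in time polynomial in $n,s,m$, and either reports failure or outputs a member of $H_n$ consistent with $S$.
\item[(b)] $\lambda(n,s,m)\leq p(n,s)m^\alpha$. For fixed $n,s,m$, at most $2^{p(n,s)m^\alpha}$ hypotheses are output as $w$ and $S$ vary.
\item[(c)] For fixed $n,s,m$, at least half of the strings $w$ make $B$ succeed on every $S\in\mathcal{S}_{n,s,m}$.
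\end{enumerate}
\end{definition}

\subsection{Exception lists and majorities}

\begin{definition}
The class $\mathcal{H}$ is \emph{closed under exception lists} if a deterministic polynomial-time algorithm $\ExList$ maps any $h\in H_n$ and any list $E\subseteq X_n$ to a representation of $h\triangle E$ in $H_n$ \cite{bp}. It is \emph{closed under majorities} if a deterministic polynomial-time algorithm maps any odd-length list of members of $H_n$ to a representation of their pointwise majority in $H_n$. It is \emph{closed under majority of three} if this holds for lists of length three \cite{ltv}.
\end{definition}

Closure under exception lists supplies a consistent-hypothesis finder: output $\ExList(h_0,E)$, where $E$ is the set of sample points mislabelled by $h_0$. Decision trees, DNF formulas and DFAs are closed under exception lists and under majority of three. Boolean circuits have all three properties.

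\subsection{Extractors}

We use the following case of the extractor theorem of Guruswami, Umans and Vadhan.

\begin{thm}[\cite{guv}]
\label{thm:guv}
There is a constant $\kappa$ with the following property. For all integers $k\geq1$, $N\geq2k$ and $g\geq2$, there are a seed set $Y=\{0,1\}^d$ with $|Y|\leq(Ng)^\kappa$ and a map
\[
\Ext:\{0,1\}^N\times Y\to\{0,1\}^k,
\]
uniformly computable in time polynomial in $N$ and $g$. If $W$ is uniform on any set of at least $2^{2k}$ strings, and $y\in Y$ is uniform and independent of $W$, then $\Ext(W,y)$ is within statistical distance $1/g$ of uniform.
\end{thm}

We call this map the $(N,k,g)$-extractor. It is used through the following standard consequence, due to Zuckerman \cite{zuckerman}.

\begin{lem}
\label{lem:sampler}
For every $f:\{0,1\}^k\to\{0,1\}$, fewer than $2^{2k}$ strings $w\in\{0,1\}^N$ satisfy
\[
\mathbb{E}_{y\in Y}f(\Ext(w,y))<\mathbb{E}_{v\in\{0,1\}^k}f(v)-1/g.
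\]
\end{lem}

\begin{proof}
Otherwise, let $W$ be uniform on these strings. Then $f$ distinguishes $\Ext(W,y)$ from uniform with advantage greater than $1/g$.
\end{proof}

\section{Equivalence of learnability and deterministic Occam algorithms}
\label{sec:main}

We first replace all the randomness in a run of $L$, both its coins and its choice of examples, by advice. One advice string must serve all samples. Its length will be only slightly more than the number of bits that $L$ reads, however large the sample is.

\begin{lem}
\label{lem:fit}
Let $L$ learn $\mathcal{C}$ by $\mathcal{H}$, let $t$ be as in \eqref{eq:t}, and fix a rational $\eta\in(0,1]$. There are an integer $\ell=\ell(n,s,u)\leq14nt^{1+\eta}$, computable in time polynomial in $t$, and a deterministic algorithm $\Fit$ with the following properties.
\begin{enumerate}
\item The input of $\Fit$ consists of $n,s,u$, a string $w\in\{0,1\}^\ell$, a sample $S$ of a concept in $C_n$, and a rational distribution $P$ on $S$. It outputs a member of $G_{n,s,u}$, in time polynomial in $n,s,u$ and the length of $(S,P)$.
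\item For each $n,s,u$, at least half of the strings $w$ are \emph{good}: for every sample $S$ of a concept of size at most $s$, and every $P$ on $S$, the output $h$ satisfies $\err_P(h)\leq6/u$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $q$ be the least power of two with $q\geq t^\eta$, so that $2\leq q<2t^\eta$. Put
\[
k=t\log q,\qquad \ell=2(n+1)tq+2k+2,\qquad g=8(n+2).
\]
Then $2k\leq\ell\leq7ntq\leq14nt^{1+\eta}$. Let $\Ext$ be the $(\ell,k,g)$-extractor, with seed set $Y$. None of these choices depends on $S$ or $P$. We read a string $v\in\{0,1\}^k$ as $t$ digits $v(1),\dots,v(t)\in[q]$, and write $\bar v$ for its first $t$ bits.

\emph{The algorithm.} Let $m=|S|$, and let $D$ be the least integer with $q^D\geq2m$. Then $1\leq D\leq n+1$ and $q^D<2mq$. Build a table $U:[q]^D\to S$ by giving each $z\in S$ exactly $\lceil q^DP(z)/2\rceil$ entries, then filling any remaining entries with the first example of $S$. There is room, since the first step uses at most $q^D/2+m\leq q^D$ entries. The distribution $Q$ of a uniformly random entry satisfies $Q(z)\geq P(z)/2$ for all $z$.

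For a tuple $\mathbf v=(v_0,v_1,\dots,v_D)$ of $k$-bit strings, define
\[
h_{\mathbf v}=L(z_1,\dots,z_t;\bar v_0),\qquad z_i=U\bigl(v_1(i),\dots,v_D(i)\bigr).
\]
Thus $v_0$ supplies the coins, and for $j\geq1$ the string $v_j$ supplies the $j$th digit of the address of every example. For each $(y_0,\dots,y_D)\in Y^{D+1}$, the algorithm $\Fit$ computes the candidate $h_{\mathbf v}$ with $v_j=\Ext(w,y_j)$. It returns the first candidate of least $Q$-error.

\emph{Running time.} Since $n<t$ and $t\geq2$, there is a constant $\kappa'$ with
\[
|Y|\leq(\ell g)^\kappa\leq t^{\kappa'}\leq q^{\kappa'/\eta}.
\]
The number of candidates is therefore at most
\[
|Y|^{D+1}\leq(q^{D+1})^{\kappa'/\eta}\leq(2mq^2)^{\kappa'/\eta}.
\]
This is polynomial in $m$ and $t$ because $\eta$ is fixed, which proves the first property.

\emph{The tests.} For $V\in Z_n^u$, let $\ok(h,V)$ be $1$ if $h$ labels every example in $V$ correctly, and $0$ otherwise. We consider two kinds of function of $v\in\{0,1\}^k$. A \emph{coin test} is specified by $T\in Z_n^t$ and $V\in Z_n^u$, and is the function
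\[
v\mapsto\ok\bigl(L(T;\bar v),V\bigr).
\]
A \emph{digit test} is specified by an array $M\in Z_n^{t\times q}$, a string $r\in\{0,1\}^t$ and $V\in Z_n^u$, and is the function
\[
v\mapsto\ok\bigl(L(M_{1,v(1)},\dots,M_{t,v(t)};r),V\bigr).
\]
Since $u\leq t$ and $q\geq2$, we have $(n+1)(tq+u)+t\leq2(n+1)tq$. Hence there are at most $2^{2(n+1)tq}$ tests of each kind. By Lemma \ref{lem:sampler}, all but at most $2\cdot2^{2(n+1)tq}\cdot2^{2k}=2^{\ell-1}$ strings $w$ satisfy
\begin{equation}
\label{eq:tests}
\mathbb{E}_yf(\Ext(w,y))\geq\mathbb{E}_vf(v)-1/g\qquad\text{for every test }f.
\end{equation}
We show that every such $w$ is good.

\emph{Accuracy.} Fix such a $w$, a sample $S$ of a concept of size at most $s$, and a distribution $P$ on $S$. For $0\leq j\leq D+1$, let $A_j$ be the expectation of $\ok(h_{\mathbf v},V)$ under the following independent choices:
\begin{itemize}
\item $V$ is drawn from $Q^u$;
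\item for $i<j$, $v_i=\Ext(w,y_i)$ with $y_i$ uniform in $Y$;
\item for $i\geq j$, $v_i$ is uniform in $\{0,1\}^k$.
\end{itemize}
When $j=0$, the learner receives uniform coins and independent examples from $Q$. Its error is then at most $1/(2u)$ with probability at least $1/2$, so
\[
A_0\geq\frac12\Bigl(1-\frac1{2u}\Bigr)^u\geq\frac14.
\]

To compare $A_j$ with $A_{j+1}$, condition on $V$ and on all $v_i$ with $i\neq j$. These have the same joint distribution in both experiments. If $j=0$, the remaining function of $v_0$ is a coin test. If $j\geq1$, each of the $t$ addresses has just one undetermined digit. The remaining function of $v_j$ is then the digit test with $r=\bar v_0$ and
\[
M_{i,e}=U\bigl(v_1(i),\dots,v_{j-1}(i),e,v_{j+1}(i),\dots,v_D(i)\bigr).
\]
In both cases, \eqref{eq:tests} gives $A_{j+1}\geq A_j-1/g$. Since $D+1\leq n+2$, it follows that $A_{D+1}\geq1/8$.

Now $A_{D+1}$ is the average of $(1-\err_Q(h))^u$ over the candidates. The best candidate $h$ therefore has $\exp(-u\err_Q(h))\geq1/8$, and so
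\[
\err_P(h)\leq2\err_Q(h)\leq\frac{2\ln8}{u}<\frac6u.\qedhere
\]
\end{proof}

Next we remove the advice and the parameter $s$. The advice is extracted from the input as in \cite{gw}. The samples for which this fails are handed to a consistent-hypothesis finder.

\begin{lem}
\label{lem:remove}
Suppose that $\mathcal{C}$ has a consistent-hypothesis finder and an advised Occam algorithm with exponent $\alpha\in[0,1)$, both by $\mathcal{H}$. Then it has a deterministic Occam algorithm by $\mathcal{H}$ with exponent $\alpha$.
\end{lem}

\begin{proof}
Let $F$ be the finder, and let $B,\lambda,p$ be as in Definition \ref{def:advised}. On an $m$-sample $S$, the algorithm $O$ performs the following stage for $\sigma=1,\dots,m$ in turn.
\begin{enumerate}
\item Put $k=\lambda(n,\sigma,m)$ and $N=\max\{(n+1)m,2k\}$. Concatenate the examples of $S$ in lexicographic order, and pad with zeros to obtain $\langle S\rangle\in\{0,1\}^N$.
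\item Let $\Ext$ be the $(N,k,4)$-extractor. For each seed $y$ in order, run $B$ on $n$, $\sigma$, the advice $\Ext(\langle S\rangle,y)$, and $S$. If $B$ returns a hypothesis, output it and halt.
\end{enumerate}
If no stage halts, $O$ outputs $F(S)$. This algorithm is deterministic, runs in time polynomial in $n$ and $m$, and always outputs a consistent hypothesis. It remains to count its outputs on $\mathcal{S}_{n,s,m}$.

If $s>m$, there are at most $2^{(n+1)m}\leq2^{(n+1)s}$ samples, and so at most that many outputs.

Suppose that $s\leq m$, and consider stage $\sigma=s$. Let $f$ be the indicator of those advice strings with which $B$ succeeds on all of $\mathcal{S}_{n,s,m}$. This function depends only on $n,s,m$, and its mean is at least $1/2$. Call $S\in\mathcal{S}_{n,s,m}$ \emph{exceptional} if $f(\Ext(\langle S\rangle,y))=0$ for every $y$. The map $S\mapsto\langle S\rangle$ is injective on $m$-samples. By Lemma \ref{lem:sampler}, there are thus fewer than $2^{2\lambda(n,s,m)}$ exceptional samples. Each contributes a single output.

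On every other sample, $O$ halts at some stage $\sigma\leq s$. By condition (b), stage $\sigma$ has at most $2^{p(n,\sigma)m^\alpha}\leq2^{p(n,s)m^\alpha}$ possible outputs. The total number of outputs is at most
\[
2^{2\lambda(n,s,m)}+s\,2^{p(n,s)m^\alpha}\leq(s+1)\,2^{2p(n,s)m^\alpha}.
\]
In both cases, Definition \ref{def:occam} holds with the polynomial $(n+1)s+2p(n,s)$.
\end{proof}

\begin{thm}
\label{thm:main}
Let $\mathcal{C}$ be polynomially learnable by $\mathcal{H}$, with a possibly randomised learner of degree $a$. Then $\mathcal{C}$ has a deterministic Occam algorithm by $\mathcal{H}$ with exponent $\alpha$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\mathcal{H}$ is closed under exception lists, and $a/(a+1)<\alpha<1$.
\item[(ii)] $\mathcal{H}$ is closed under majority of three, a consistent-hypothesis finder exists, and $0<\alpha<1$.
\item[(iii)] $\mathcal{H}$ is closed under majorities, a consistent-hypothesis finder exists, and $\alpha=0$.
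\end{enumerate}
\end{thm}

\begin{proof}
A finder exists in all three cases, so by Lemma \ref{lem:remove} it suffices to construct an advised Occam algorithm $B$. We may increase $a$ slightly to make it rational, preserving the strict inequality in (i). In each case we choose $\eta$ and $u=u(m)$, and set $\lambda(n,s,m)=\ell(n,s,u)$. We write $\Fit(P)$ for the output of $\Fit$ on $n,s,u,w,S,P$. All calls use the same advice $w$.

\emph{Case (i).} We use the exception list of Board and Pitt \cite{bp}. Choose $\eta$ so small that $b=a(1+\eta)$ satisfies $b/(b+1)\leq\alpha$, and put $u=\lceil m^{1/(b+1)}\rceil$. The algorithm $B$ computes $h=\Fit(P)$ for the uniform distribution $P$ on $S$, and the sorted list $E$ of sample points mislabelled by $h$. It reports failure if $|E|>6m/u$, and otherwise outputs $\ExList(h,E)$.

Condition (a) of Definition \ref{def:advised} is immediate, and (c) follows from Lemma \ref{lem:fit}. For (b), we have $u\leq2m^{1/(b+1)}$, so
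\[
t\leq t^{1+\eta}\leq(2p_L(n,s))^2u^b\leq2^{b+2}p_L(n,s)^2m^\alpha .
\]
This bounds $\lambda\leq14nt^{1+\eta}$ as required. The output is determined by $h$ and $E$. By \eqref{eq:G}, the number of outputs is at most
\[
2^{(n+2)t}(2^n+1)^{6m/u}\leq2^{(n+2)t+6(n+1)m^\alpha},
\]
which gives the rest of (b).

\emph{Case (ii).} We use a constant number of levels of a variant of Schapire's recursion \cite{schapire}. Take $\eta=1$, fix an integer $j\geq1$ with $2a/2^j\leq\alpha$, and put $u=48(\lfloor m^{1/2^j}\rfloor+1)$.

For a hypothesis $h$, let $P^h$ be $P$ conditioned on the examples that $h$ mislabels; if $\err_P(h)=0$, let $P^h=P$. Define $R_0(P)=\Fit(P)$, and let $R_{i+1}(P)$ be the majority of
\[
h_1=R_i(P),\qquad h_2=R_i\Bigl(\frac{P+P^{h_1}}2\Bigr),\qquad h_3=R_i\Bigl(\frac{P^{h_1}+P^{h_2}}2\Bigr).
\]
The algorithm $B$ computes $R_j(P)$ for uniform $P$. It outputs this hypothesis if it is consistent, and reports failure otherwise. Since $j$ is constant, all representations and rational weights have polynomial length, and (a) holds.

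Suppose that $w$ is good and $S\in\mathcal{S}_{n,s,m}$. Put $\gamma_0=6/u$ and $\gamma_{i+1}=8\gamma_i^2$. We claim that $\err_P(R_i(P))\leq\gamma_i$ for every rational $P$ on $S$. For $i=0$, this is Lemma \ref{lem:fit}. Assume it for $i$, and let $E_1,E_2,E_3$ be the sets of examples mislabelled by $h_1,h_2,h_3$. Then $P(E_1)\leq\gamma_i$, and each of
\[
P(E_2),\quad P^{h_1}(E_2),\quad P^{h_1}(E_3),\quad P^{h_2}(E_3)
\]
is at most $2\gamma_i$. The error of the majority is at most
\[
P(E_1\cap E_2)+P(E_1\cap E_3)+P(E_2\cap E_3)\leq2\gamma_i^2+2\gamma_i^2+4\gamma_i^2=\gamma_{i+1},
\]
which proves the claim. Since $8\gamma_j=(48/u)^{2^j}<1/m$, the final hypothesis is consistent. This gives (c).

The output is determined by a list of $3^j$ members of $G_{n,s,u}$, so there are at most $2^{3^j(n+2)t}$ outputs. Also $\lambda\leq14nt^2$. As $u\leq96m^{1/2^j}$, we have $t^2=O(p_L(n,s)^2m^\alpha)$, and (b) follows.

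\emph{Case (iii).} We use boosting by multiplicative weights \cite{fs}. Take $\eta=1$ and $u=24$. Give every example of $S$ weight one, and repeat the following $K=6n+1$ times: call $\Fit$ on the normalised weights, then double the weight of each example that the returned hypothesis mislabels. The algorithm $B$ outputs the majority of the $K$ hypotheses if it is consistent, and reports failure otherwise. Condition (a) is clear.

If $w$ is good and $S\in\mathcal{S}_{n,s,m}$, every call has error at most $1/4$. The final total weight is then at most $m(5/4)^K<2^{n+K/3}$. An example mislabelled by the majority would have weight at least $2^{K/2}>2^{n+K/3}$, which is impossible. This gives (c).

Finally, there are at most $2^{K(n+2)t}$ outputs, and both $t$ and $\lambda$ are bounded by polynomials in $n$ and $s$ alone. Hence (b) holds with $\alpha=0$.
\end{proof}

The finder assumed in (ii) and (iii) is necessary, since a deterministic Occam algorithm is itself a finder. The following consequences need no such assumption.

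\begin{cor}
A class closed under exception lists is properly polynomially learnable if and only if it has a proper deterministic Occam algorithm. If such a learnable class is also closed under majority of three, every exponent $\alpha\in(0,1)$ is attainable.
\end{cor}

\begin{proof}
Take $\mathcal{H}=\mathcal{C}$ in cases (i) and (ii). The reverse implication is the theorem of Blumer et al.\ \cite{behw89}.
\end{proof}

\begin{cor}
If $\mathcal{C}$ is polynomially learnable by any hypothesis class, then it has a deterministic Occam algorithm by Boolean circuits with exponent zero.
\end{cor}

\begin{proof}
A polynomially evaluable hypothesis can be converted to a circuit in polynomial time, so $\mathcal{C}$ is learnable by circuits. Circuits are closed under exception lists and majorities, so case (iii) applies.
\end{proof}

\section{Conclusion}

For classes closed under exception lists, with finitely encoded examples, polynomial learnability is equivalent to the existence of a deterministic Occam algorithm. This algorithm receives nothing but the sample, and its complexity bound covers every hypothesis it can output. The confidence parameter, which \cite{ke} removed from the complexity bound, is thus removed from the guarantee as well. The cost relative to the randomised exponent $a/(a+1)$ is an arbitrarily small increase in the exponent.

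The degree of our polynomial running time grows as $\alpha$ approaches $a/(a+1)$. We do not know whether that exponent itself can always be attained deterministically in polynomial time.

\appendix

\section{Description length and exact real inputs}

Theorem \ref{thm:main} bounds the number of outputs. It does not bound the length of each one, because the hypothesis returned on an exceptional sample may be long. The theorem also requires finitely encoded examples. We show here that lifting either restriction would derandomise $\mathbf{RP}$.

Let $A\in\mathbf{RP}$. Fix a polynomial-time test for witnesses $r$, of length polynomial in $|x|$, such that at least half of all $r$ are witnesses for $x$ if $x\in A$, and none is otherwise. Let $\Xi_n$ be either $\{0,1\}^n$ or $\mathbb{R}$. Define a class $\mathcal{C}^A$ on the domains $\{0,1\}^n\times\Xi_n$ by two kinds of representation:
\begin{itemize}
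\item a finite list $E$ of points, representing the set $E$;
\item a triple $(x,r,E)$, where $r$ is a witness for $x$ and $E$ is a finite list, representing $(\{x\}\times\Xi_n)\triangle E$.
\end{itemize}
The size of a concept is the least value of $1+|E|$ over its representations.

\begin{lem}
\label{lem:CA}
For either choice of $\Xi_n$, the class $\mathcal{C}^A$ is closed under exception lists and is properly polynomially learnable.
\end{lem}

\begin{proof}
Exceptions are added by taking a symmetric difference with the list $E$.

On any $d$ points, the concepts of size at most $s$ induce at most $(2^n+1)(d+1)^s$ labellings. Their VC dimension is therefore polynomial in $n$ and $s$. The learner draws the number of examples given by Lemma \ref{lem:vc} with failure probability $\delta/2$. For each first coordinate $x$ in the sample, it tries $\lceil\log(2/\delta)\rceil$ random strings as witnesses. Its candidates are the empty set and the sets $\{x\}\times\Xi_n$ for which it has found a witness. It selects a candidate that mislabels the fewest distinct sample points, and lists those points as exceptions.

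Consider a smallest representation of the target. If it is a list, or a triple whose $x$ does not occur in the sample, then the empty set mislabels at most $s-1$ sample points. Otherwise, a witness for its $x$ is found with probability at least $1-\delta/2$, and the corresponding candidate mislabels at most $s-1$ points. So with probability at least $1-\delta/2$ the output is consistent and has size at most $s$. Lemma \ref{lem:vc} completes the proof.
\end{proof}

\begin{prop}
Let $\Xi_n=\{0,1\}^n$. Suppose that $\mathcal{C}^A$ has a proper consistent-hypothesis finder whose outputs on $\mathcal{S}_{n,s,m}$ have length at most $p(n,s)m^\alpha$, for a polynomial $p$ and some $\alpha<1$. Then $A\in\mathbf{P}$.
\end{prop}

\begin{proof}
Given $x\in\{0,1\}^n$, choose $m$ polynomial in $n$ with $m>p(n,1)m^\alpha$. For all but finitely many $n$, we have $m\leq2^n$. Run the finder, up to its time bound, on the positive examples $(x,\xi)$, where $\xi$ ranges over the first $m$ strings of $\Xi_n$. Accept if the output contains a witness for $x$.

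If $x\notin A$, there is no witness. If $x\in A$, the input is a sample of a concept of size one, so the output lists fewer than $m$ points. Being consistent, it must have the form $(x,r,E)$, and we accept.
\end{proof}

For $\Xi_n=\mathbb{R}$, we use the unit-cost algebraic model. Its machines add, subtract, multiply and test the signs of real numbers, and have only the constants $0$ and $1$. The learner of Lemma \ref{lem:CA} runs in this model when given coin tosses.

\begin{prop}
Let $\Xi_n=\mathbb{R}$. Suppose that $\mathcal{C}^A$ has a proper consistent-hypothesis finder $O$ in the algebraic model, whose effective hypothesis spaces have VC dimension at most $p(n,s)m^\alpha$, for a polynomial $p$ and some $\alpha<1$. Then $A$ is decidable in deterministic polynomial time in that model.
\end{prop}

\begin{proof}
We use the standard device of rapidly growing integers. Given $x\in\{0,1\}^n$, choose $m$ polynomial in $n$ with $m>p(n,1)m^\alpha$. Let $\tau$ be the time bound of $O$ on $m$-samples, and put $\Delta=2^\tau$. Along a fixed computation path, every register holds an integer polynomial in the real inputs. By induction on the number of steps, this polynomial has degree at most $\Delta$, and the absolute values of its coefficients sum to at most $2^\Delta$.

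Put $\zeta_0=2$ and $\zeta_{i+1}=\zeta_i^{4\Delta}$. Let $f$ be a nonzero integer polynomial of degree at most $\Delta$ whose coefficients have absolute sum at most $2^\Delta+1$. Order its monomials lexicographically, with the last variable most significant. We claim that, at any increasing tuple from $\zeta_1,\zeta_2,\dots$, the value of $f$ has the sign of its leading coefficient. Indeed, compare the leading monomial with another, and let $\zeta_i$ be the value of the most significant variable in which they differ. The ratio of their values is at least
\[
\zeta_i/\zeta_{i-1}^{\Delta}\geq2^{3\Delta}>2^\Delta+1.
\]
The leading term therefore outweighs all the others together, which proves the claim.

For $I\subseteq[2m]$ with $|I|=m$, let $S_I$ consist of the positive examples $(x,\zeta_i)$, $i\in I$, in increasing order. Suppose that $x\in A$, so that every $S_I$ is a sample of a concept of size one. The claim has three consequences. First, $O$ follows the same path on every $S_I$. Second, the bits in its output are the same for every $I$; to see this, apply the claim to $f$ and $f-1$, where $f$ is the polynomial in an output register. Third, no real number in $O(S_I)$ equals $\zeta_j$ for $j\in[2m]\setminus I$; to see this, apply the claim to $f$ minus a new variable standing for $\zeta_j$.

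Suppose that $O(S_{[m]})$ does not have the form $(x,r,E)$. Then no $O(S_I)$ has this form, so each of these hypotheses meets $\{x\}\times\mathbb{R}$ only in listed points. By consistency and the third consequence, for $j\in[2m]$ the hypothesis $O(S_I)$ contains $(x,\zeta_j)$ exactly when $j\in I$. Every subset of $[m]$ equals $I\cap[m]$ for some $I$. The effective hypothesis space thus shatters $m$ points, contradicting the choice of $m$.

Hence $O(S_{[m]})$ contains a witness for $x$ whenever $x\in A$. The numbers $\zeta_1,\dots,\zeta_m$ can be computed with $m(\tau+2)$ squarings. We decide $A$ by running $O$ on $S_{[m]}$ for $\tau$ steps and testing its output for a witness.
\end{proof}

A version of Theorem \ref{thm:main}(i) for description length would therefore give $\mathbf{P}=\mathbf{RP}$. The languages decidable in polynomial time in the algebraic model form the class $\mathbf{P}^{\mathrm{PosSLP}}$ \cite{abkm}. A version for exact real inputs in that model would therefore give $\mathbf{RP}\subseteq\mathbf{P}^{\mathrm{PosSLP}}$, which to our knowledge is open.

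\begin{thebibliography}{99}

\bibitem{behw87} A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, Occam's razor, Information Processing Letters 24 (1987) 377--380.

\bibitem{behw89} A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, Learnability and the Vapnik-Chervonenkis dimension, Journal of the ACM 36 (1989) 929--965.

\bibitem{bp} R. Board, L. Pitt, On the necessity of Occam algorithms, Theoretical Computer Science 100 (1992) 157--184. Preliminary version in STOC 1990.

\bibitem{schapire} R. E. Schapire, The strength of weak learnability, Machine Learning 5 (1990) 197--227.

\bibitem{ltv} M. Li, J. Tromp, P. Vit\'anyi, Sharpening Occam's razor, Information Processing Letters 85 (2003) 267--274. arXiv:cs/0201005.

\bibitem{ke} Z. Keinath-Esmail, On the equivalence of Occam algorithms, arXiv preprint, August 2023.

\bibitem{hklw} D. Haussler, M. Kearns, N. Littlestone, M. K. Warmuth, Equivalence of models for polynomial learnability, Information and Computation 95 (1991) 129--161.

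\bibitem{gw} O. Goldreich, A. Wigderson, Derandomization that is rarely wrong from short advice that is typically good, in: Proceedings of RANDOM 2002, pp. 209--223.

\bibitem{adleman} L. Adleman, Two theorems on random polynomial time, in: Proceedings of FOCS 1978, pp. 75--83.

\bibitem{guv} V. Guruswami, C. Umans, S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes, Journal of the ACM 56 (2009), Article 20.

\bibitem{zuckerman} D. Zuckerman, Randomness-optimal oblivious sampling, Random Structures and Algorithms 11 (1997) 345--367.

\bibitem{fs} Y. Freund, R. E. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, Journal of Computer and System Sciences 55 (1997) 119--139.

\bibitem{abkm} E. Allender, P. B\"urgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen, On the complexity of numerical analysis, SIAM Journal on Computing 38 (2009) 1987--2006.

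\end{thebibliography}

\end{document}
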